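# The Exact Impact of Model Size on Locally Private Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise added for privacy can make a large classifier worse than a small one. We ask how much of this effect remains when the mechanism and the classifier are both chosen optimally. We study a Gaussian model with many weak features, whose effect sizes follow any bounded symmetric law. Under local differential privacy, we find the exact limiting error at every model size for three classes of protocols: those that treat all features alike, all non-interactive protocols, and all sequentially interactive protocols. The answers are given by a scalar estimation curve, its concave envelope, and an optimal stopping problem. When useful features are rare, the first error curve shows double descent and has a finite best size. Without interaction, nothing beats discarding features blindly down to that size. With interaction, sequential feature selection is optimal, and we compute its sharp constant.

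## 1. Introduction

Shen, Wang, Sun and Shen [1] observed that a privately trained ResNet50 generalizes worse than a privately trained ResNet18. To explain this, they perturb each record of a two-class Gaussian sample and bound the error of linear discriminant analysis (LDA). Their bound tends to $1/2$ with the dimension. As a remedy, they keep only the features whose class means are farthest apart, a rule they call the distance criterion.

That analysis concerns one mechanism and one classifier. An added feature brings signal as well as noise, and a better classifier could give little weight to the features that do not help. This leaves a question open:

> *If the mechanism and the classifier are optimal, can a larger model still be worse, and what is the best size?*

We answer it in the local model, where each training record is randomized separately and the test record is clean.

### 1.1 Our Contributions

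- **Exact error.** Theorem 1 gives the optimal limiting error for every model size, every fixed privacy level $\varepsilon$, and each of the three classes. The lower bounds cover arbitrary mechanisms in the class and arbitrary classifiers. The main step simulates what a protocol reveals about one feature by a stopped Brownian motion.
- **Best model size.** Size alone never forces the error to $1/2$. However, if at most 5% of the features are useful and their effects are equally large, a finite model strictly beats the largest one (Theorem 2).
- **Feature selection.** When a small fraction $\eta$ of the features is useful, the three classes need sample sizes in the asymptotic proportion $\eta^{-2}:2\eta^{-1}\log(1/\eta):4\eta^{-1}$. The last is attained by applying the distance criterion sequentially (Theorem 3).

### 1.2 Related Works

**Differential Privacy:** Bao et al. [2] found experimentally that even a random subset of features can beat the full set. In other settings, overparameterization does not hurt private gradient methods [3, 4]. These works analyze particular algorithms. Minimax rates in the local model are developed in [5, 6], and Fisher information bounds in [7]. Asi, Feldman and Talwar [8] showed that PrivUnit [9] is optimal among unbiased non-interactive mean estimators. We use their Gaussian variant of it. Our lower bounds also allow bias and interaction, both of which help here.

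**High Dimensional Sparse Data:** Noise accumulation in LDA and rare, weak features were studied without privacy in [10, 11]. The closest private result we know is due to Acharya, Canonne, Sun and Tyagi [12]. For $s$-sparse means of product distributions on $\{\pm1\}^p$ and $\varepsilon\le1$, they show that interaction saves a factor of order $\log(p/s)$. Rates for private selection and support recovery appear in [13, 14]. These results hold up to constants or logarithms, so they do not determine an error curve. We obtain exact constants for a general law of effect sizes, for both estimation and classification.

**Feature Selection:** Sequential elimination goes back to Wald's test and is central to adaptive sensing [15, 16]. Our scalar stopping problem was studied, with a cost per unit time, by Ekström, Karatzas and Vaicenavicius [17]. In these works, Gaussian measurements of single coordinates are part of the model. We prove that private protocols, whose reports may mix all coordinates nonlinearly, can do no better than such measurements.

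### 1.3 Outline of The Paper

Section 2 defines the model. Section 3 states the theorems and the algorithm. Section 4 works out an example, and the appendix contains all proofs.

## 2. Basic Definitions

We write $N$ for a standard normal variable, $\Phi$ for its distribution function, and $W$ for a standard Gaussian vector.

**Definition 1 (Gaussian Model).** Let $\Pi$ be a symmetric law on $[-1,1]$ with variance $\sigma^2>0$. Draw $\xi_1,\dots,\xi_p$ independently from $\Pi$ and put $\theta=\gamma\xi$. Given $\theta$, the records $(x_i,y_i)$, $0\le i\le n$, are independent, with $y_i$ uniform on $\{\pm1\}$ and $x_i\sim\mathcal N(y_i\theta,I_p)$. Record $0$ is the test record. Both $\Pi$ and $\gamma$ are known.

A larger model thus has more features of the same quality. Our main example is $\Pi_\eta$, which has mass $1-\eta$ at $0$ and mass $\eta/2$ at each of $\pm1$.

**Definition 2 (Private Protocols).** A randomizer $Q$, with a standard Borel output space, is $(\varepsilon,\delta)$-private if $Q(A|x)\le e^\varepsilon Q(A|x')+\delta$ for all $A,x,x'$. Let $U$ consist of the training labels and a public random seed. User $i\in\{1,\dots,n\}$ releases $Z_i\sim Q_i(\cdot|x_i)$, where $Q_i$ is $(\varepsilon,\delta)$-private. We consider three classes.

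- **int:** $Q_i$ may depend on $U,Z_1,\dots,Z_{i-1}$.
- **non:** $Q_i$ may depend only on $U$.
- **sym:** as in non, and $Q_i$ treats all features alike. That is, for each permutation matrix $P$, some bimeasurable relabelling of the outputs carries $Q_i(\cdot|x)$ to $Q_i(\cdot|Px)$ for all $x$.

The class sym formalizes using the whole model. It contains the mechanism of the private Gaussian model in [1], once records are clipped to a fixed radius and the noise meets the privacy constraint.

**Definition 3 (Classification Error).** For a class $\mathsf K$, let $\mathrm{Err}_{\mathsf K}$ be the infimum of $\Pr(\hat y(x_0;U,Z)\ne y_0)$ over protocols in $\mathsf K$ and all classifiers $\hat y$.

Privacy will enter through a single number $\kappa=\kappa(\varepsilon)$, the unique positive solution of
$$\sqrt\kappa=(e^\varepsilon-1)\,\mathbb E(N-\sqrt\kappa)_+ .\tag{1}$$
As $\varepsilon\to0$, $\kappa\sim\varepsilon^2/(2\pi)$.

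The law $\Pi$ enters through a problem with one feature. Let $Y_t=\xi t+B_t$, where $\xi\sim\Pi$ and $B$ is an independent Brownian motion. The posterior mean of $\xi$ is $M_t=m(t,Y_t)$, where
$$m(t,y)=\frac{\int u\,e^{uy-u^2t/2}\,\Pi(du)}{\int e^{uy-u^2t/2}\,\Pi(du)} .$$
Let $v_t=v(t,Y_t)\in[0,1]$ be the posterior variance. Stopping times of $Y$ may use independent randomness. By [17, Proposition 3.1], each stopping time satisfies
$$\mathbb E\,\xi M_\tau=\mathbb EM_\tau^2=\mathbb E\int_0^\tau v_t^2\,dt .\tag{2}$$

**Definition 4 (Gain Functions).** Put $G(\lambda)=\mathbb EM_\lambda^2$. Let $H_{\rm sym}=G$, and let
$$H_{\rm int}(\lambda)=\sup\{\mathbb EM_\tau^2:\ \tau\text{ a stopping time},\ \mathbb E\tau\le\lambda\}.$$
Define $H_{\rm non}$ by the same supremum over $\tau$ independent of $(\xi,B)$.

By (2), $G$ is nondecreasing and 1-Lipschitz. Mixing stopping times shows that $H_{\rm int}$ is concave and that $H_{\rm non}$ is the least concave majorant of $G$. The slopes $\Lambda_{\mathsf K}=\lim_{\lambda\downarrow0}H_{\mathsf K}(\lambda)/\lambda$ are
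$$\Lambda_{\rm sym}=\sigma^4,\qquad \Lambda_{\rm non}=\sup_{\lambda>0}\frac{G(\lambda)}{\lambda},\qquad \Lambda_{\rm int}=\sup_{0<\mathbb E\tau<\infty}\frac{\mathbb EM_\tau^2}{\mathbb E\tau}\le1 .$$

## 3. Theoretical Results

### 3.1 Impact of High Dimension Under Local DP

**Assumption 1.** The law $\Pi$ and $\varepsilon>0$ are fixed, while
$$\gamma\to0,\qquad p\gamma^2\to c\in(0,\infty],\qquad \kappa n\gamma^4\to b\in(0,\infty),\qquad n\delta\to0 .$$

Here $c$ measures the model size and $b$ the sample size. The case $c=\infty$ allows $p$ to grow arbitrarily fast, including the regime $n=o(p)$ of [1].

**Theorem 1.** *Put $S_{\mathsf K}(c)=cH_{\mathsf K}(b/c)$ for $c<\infty$, and $S_{\mathsf K}(\infty)=b\Lambda_{\mathsf K}$. Under Assumption 1, for each $\mathsf K\in\{\mathrm{sym},\mathrm{non},\mathrm{int}\}$,*
$$\mathrm{Err}_{\mathsf K}\longrightarrow\Phi\Big(-\sqrt{S_{\mathsf K}(c)}\Big).$$
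*If $c<\infty$, the least value of $\mathbb E|\hat\theta-\theta|^2$ in the class tends to $\sigma^2c-S_{\mathsf K}(c)$. The limits are attained with $\delta=0$, with linear classifiers, and without publishing the labels.*

**Remark 1.** If $\theta$ were known, the error would tend to $\Phi(-\sigma\sqrt c)$, which vanishes for large models. Privacy creates a floor $\Phi(-\sqrt{b\Lambda_{\rm int}})>0$ that no supply of features removes.

We next describe $\mathcal E(c)=\Phi(-\sqrt{S_{\rm sym}(c)})$, the best error when the whole model is used.

**Theorem 2.**

1. *We have $\mathcal E(0+)=1/2$. For all large $c$, $\mathcal E$ is strictly decreasing, with limit $\mathcal E(\infty)=\Phi(-\sigma^2\sqrt b)<1/2$.*
2. *Suppose $\Lambda_{\rm non}>\sigma^4$. Then $G(\lambda)/\lambda$ has a maximizer $\lambda^*\in(0,\infty)$, and $\mathcal E$ has a global minimum at $c^*=b/\lambda^*$, with $\mathcal E(c^*)<\mathcal E(\infty)$. Beyond $c^*$ the error rises above $\mathcal E(\infty)$ and then descends again. This case includes $\Pi_\eta$ for $\eta\le1/20$.*
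3. *If $\mathbb Ee^{s\xi}\le e^{\sigma^2s^2/2}$ for all $s$, then $\Lambda_{\rm non}=\sigma^4$, and no finite size beats $c=\infty$. This case includes $\Pi_\eta$ for $\eta\ge1/3$.*

**Remark 2.** Part 1 shows that the collapse to random guessing in [1] can be avoided when feature quality is held fixed. Part 2 shows that the harm of a larger model is nevertheless real. Selecting features after randomization cannot repair it, since all classifiers are allowed. The best number of features is
$$p^*\sim\kappa n\gamma^2/\lambda^* .$$

### 3.2 Feature Selection

For every $c$ we have $S_{\rm non}(c)\le b\Lambda_{\rm non}$. In case 2 of Theorem 2, the right side equals $S_{\rm sym}(c^*)$. Hence, once $p\ge p^*$, no non-interactive protocol asymptotically beats keeping the first $p^*$ features.

To do better, one must select using the data. The algorithm of [1] ranks features on raw records, which a local protocol cannot do. The next theorem measures the value of selecting on earlier private reports.

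**Theorem 3.**

1. *If $\mathbb E\xi^4/\sigma^4>2+\sqrt{3/2}\approx3.22$, then $\Lambda_{\rm int}>\Lambda_{\rm sym}$.*
2. *For $\Pi_\eta$, as $\eta\to0$,*
$$\Lambda_{\rm sym}=\eta^2,\qquad\Lambda_{\rm non}\sim\frac{\eta}{2\log(1/\eta)},\qquad\Lambda_{\rm int}\sim\frac\eta4,\qquad\lambda^*\sim2\log(1/\eta).$$
*The constant $1/4$ is attained, as $\eta\to0$ and then $t_0\to0$, by*
$$\tau=\min\Big\{\log^2(1/\eta),\ \inf\{t\ge t_0:|Y_t|\le t/2\}\Big\}.\tag{3}$$

**Remark 3.** The quantity $2\gamma Y_t/t$ estimates the difference of the two class means, so it is the distance criterion of [1]. Rule (3) drops a feature as soon as its estimated distance falls to half that of a useful feature.

### 3.3 Sequential Feature Selection Algorithm

The *cap randomizer* (PrivUnitG [8]) maps $X\in\mathbb R^d\setminus\{0\}$ to a vector with density proportional to
$$e^{-|z|^2/2}\Big(1+(e^\varepsilon-1)\mathbf 1\{\langle z,X/|X|\rangle>\sqrt\kappa\}\Big).$$
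It maps $0$ to a standard Gaussian vector. The normalizing constant is the same for all $X\ne0$, so this randomizer is $(\varepsilon,0)$-private. It treats all features alike.

**Algorithm 1.**

*Input:* a size $d\le p$, a step $h$, and continuation probabilities $w_l:\mathbb R^l\to[0,1]$ for $0\le l<L$.

1. Make the first $d$ features active, with $\hat Y_j=\hat\tau_j=0$.
2. For $l=0,\dots,L-1$, stopping early if users or features run out:
   - Keep each active feature $j$ with probability $w_l$, evaluated at the values of $\hat Y_j$ after the earlier rounds. Let $d_l$ features remain.
   - Ask $k_l=\lceil hd_l/(\kappa\gamma^2)\rceil$ new users to apply the cap randomizer to the active coordinates of $y_ix_i$.
   - For each active $j$, add $\sqrt{h/k_l}\sum_iZ_{ij}$ to $\hat Y_j$, and add $h$ to $\hat\tau_j$.
3. Put $\hat\xi_j=m(\hat\tau_j,\hat Y_j)$ for $j\le d$, and $\hat\xi_j=0$ otherwise.

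*Output:* the classifier $\operatorname{sign}\langle\hat\xi,x_0\rangle$.

Suitable inputs come arbitrarily close to the limit for int. With constant $w_l$ the algorithm is non-interactive, and it comes arbitrarily close to the limit for non.

## 4. Example

Take $\Pi_\eta$ with an unlimited supply of features. By Theorem 1, error $\Phi(-z)$ requires $n\sim z^2/(\kappa\gamma^4\Lambda_{\mathsf K})$ users. Letting $\eta\to0$ after $\gamma\to0$ gives the following table.

| Protocol | Optimal in class | Users, in units of $z^2/(\kappa\gamma^4)$ |
|---|---|---|
| Use all features | sym | $1/\eta^2$ |
| Keep about $\kappa n\gamma^2/(2\log(1/\eta))$ features, chosen blindly | non | $\sim2\log(1/\eta)/\eta$ |
| Select sequentially by (3) | int | $\sim4/\eta$ |

The gaps can be as large as possible. With $b=\eta^{-3/2}$, the error of the full model tends to $1/2$, while that of the best smaller model tends to $0$. With $b=\eta^{-1}\sqrt{\log(1/\eta)}$, the best non-interactive error tends to $1/2$, while that of sequential selection tends to $0$.

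## 5. Conclusions

For weak Gaussian features, the optimal locally private error is determined by a problem with one feature. Among protocols that use the whole model, a finite size beats the largest one exactly when $G(\lambda)>\sigma^4\lambda$ for some $\lambda$. Optimal feature selection is an optimal stopping problem.

The results are asymptotic, and they assume independent standardized features with a known bounded law of effects. They do not cover a trusted curator, protocols that query a user repeatedly, or the training of neural networks.

## A. Appendix

Constants $C$ depend only on $\varepsilon$ and $b$. In A.1–A.4, all error terms are uniform over protocols.

### A.1 Preliminaries

The vectors $X_i=y_ix_i$ have law $\mathcal N(\theta,I)$, and $(\theta,X_1,\dots,X_n)$ is independent of $U$. We regard $Q_i$ as acting on $X_i$.

**Bounded densities.** We use a standard truncation (compare [18]). Given $Q$, put $\nu=Q(\cdot|0)$. Discard the part of $Q(\cdot|x)$ singular to $\nu$, clip the remaining density to $[e^{-\varepsilon},e^\varepsilon]$, and normalize. By privacy, the first two operations cost at most $2\delta$ in $L^1$, and hence so does the third.

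The new randomizer is $(\varepsilon,C\delta)$-private and has a $\nu$-density
$$q(z|x)\in[e^{-2\varepsilon},e^{2\varepsilon}].\tag{4}$$
Symmetry is preserved, because the relabellings preserve $\nu$. Replacing every randomizer changes the law of $(\theta,U,Z)$ by at most $2n\delta\to0$ in total variation. Both losses in Theorem 1 are bounded once $\hat\theta$ is clipped to $[-\gamma,\gamma]^p$. We therefore assume (4) in the lower bound.

**Gaussian smoothing.** Let $r:\mathbb R^p\to[0,C]$ be measurable, and put $u(\theta)=\mathbb E\,r(\theta+W)$. Fix $\theta$. For a set $I$ of one or two coordinates, let
$$\beta_I^2=\operatorname{Var}\mathbb E[r(\theta+W)\mid W_I].$$
Orthogonality in the Hoeffding decomposition gives
$$\sum_j\beta_j^2\le C,\qquad\sum_{j<k}\beta_{jk}^2\le Cp.\tag{5}$$
For $x$ supported on $I$,
$$u(\theta+x)-u(\theta)=\operatorname{Cov}\Big(\mathbb E[r(\theta+W)\mid W_I],\ e^{\langle x,W\rangle-|x|^2/2}\Big).$$
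Differentiate and apply Cauchy–Schwarz. For such $x$ with $|x|\le2$, and for $j,k\in I$,
$$|\partial_ju(\theta+x)|+|\partial_j\partial_ku(\theta+x)|\le C\beta_I.\tag{6}$$

### A.2 Information in One Report

Let $f_\theta(z)=\mathbb E\,q(z|\theta+W)$ be the density of a report. Let $\theta^j$ be $\theta$ with coordinate $j$ set to zero, and define
$$s_j=\frac{\partial_jf_{\theta^j}}{f_{\theta^j}},\qquad J_j=\int s_j^2f_{\theta^j}\,d\nu .$$
Neither depends on $\theta_j$, and $s_j$ has mean zero under $f_{\theta^j}$. Let $\beta_I(z)$ be as in A.1, with $r=q(z|\cdot)$.

**Lemma 1.** *Uniformly in $\theta\in[-\gamma,\gamma]^p$:*

*(a) $|s_j|\le C\beta_j$ and $f_\theta/f_{\theta^j}=1+\theta_js_j+O(\gamma^2\beta_j)$.*

*(b) $\sum_jJ_j\le\kappa+o(1)$.*

*(c) If $Q$ treats all features alike, then $\sum_j(J_j-\kappa/p)_+=o(1)$.*

*Proof.* Part (a) follows from (4), (6) and Taylor's theorem.

Put $\mathcal I_j(\theta)=\int(\partial_jf_\theta)^2/f_\theta\,d\nu$. By (4) and (6), for $|x|\le2$ supported on $I\ni j$,
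$$|\mathcal I_j(\theta+x)-\mathcal I_j(\theta)|\le C|x|\int\beta_I^2\,d\nu.\tag{7}$$
Thus $\sum_j|J_j-\mathcal I_j(\theta)|\le C\gamma$, and it suffices to prove (b) and (c) for $\mathcal I_j(\theta)$.

Fix $z$ and a unit vector $\mathbf e$, and put $\psi(w)=\langle\mathbf e,w\rangle-\sqrt\kappa$. Equation (1) says that $\mathbb E\psi_-=e^\varepsilon\mathbb E\psi_+$. With an independent copy $W'$ of $W$, put $D_z=q(z|\theta+W)-e^\varepsilon q(z|\theta+W')$. Then
$$\langle\mathbf e,\nabla f_\theta(z)\rangle-\sqrt\kappa f_\theta(z)=\mathbb E[q(z|\theta+W)\psi(W)]=\frac{\mathbb E[\psi_+(W)\psi_-(W')D_z]}{\mathbb E\psi_-}\le C\sqrt{\mathbb E(D_z)_+}.$$
The last step uses Cauchy–Schwarz and the boundedness of $D_z$. Privacy gives $\int\mathbb E(D_z)_+\,d\nu\le C\delta$. Maximizing over $\mathbf e$ for each $z$ and applying Minkowski's inequality, we get
$$\Big(\sum_j\mathcal I_j(\theta)\Big)^{1/2}\le\sqrt\kappa+C\sqrt\delta .$$
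This proves (b).

For (c), set both coordinates $j$ and $k$ of $\theta$ to zero. Their transposition fixes this point, and relabelling outputs preserves Fisher information. So $\mathcal I_j=\mathcal I_k$ there, and (7) gives
$$|\mathcal I_j(\theta)-\mathcal I_k(\theta)|\le C\gamma\int\beta_{jk}^2\,d\nu .$$
Average over $k$ and sum over $j$. By (5), $\sum_j|\mathcal I_j-p^{-1}\sum_k\mathcal I_k|\le C\gamma$. Now apply (b). ∎

### A.3 Reduction to a Stopped Brownian Motion

Put $m_j=\mathbb E[\xi_j\mid U,Z,\xi_{-j}]$ and $g_j=\mathbb Em_j^2$.

**Lemma 2.** *For protocols in $\mathsf K$, $\ \gamma^2\sum_jg_j\le S_{\mathsf K}(c)+o(1)$.*

*Proof.* Write $s_{ij},J_{ij},\beta_{ij},\nu_i$ for the objects attached to $Q_i$, and put $A_j=\gamma^2\sum_iJ_{ij}$. By Lemma 1(b), on every outcome,
$$\sum_jA_j\le(b+o(1))/\gamma^2.\tag{8}$$

**Step 1: simulation.** We use Skorokhod's embedding [19]. For each centered law $\mu$ on $[-a,a]$, there is a random subinterval containing $0$ with the following property. An independent standard Brownian motion first hits its endpoints at a time $\Delta$, at a position with law $\mu$, and
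$$\mathbb E\Delta=\int x^2d\mu,\qquad\mathbb E\Delta^2\le4\int x^4d\mu .$$

Fix $j$ and let $Y_t=\xi_jt+B_t$. We generate reports from $U$, $\xi_{-j}$ and $Y$. Given the earlier simulated reports, both $f_{\theta^j}$ and $s=s_{ij}$ are known without $\xi_j$. Let $\mu$ be the law of $\gamma s$ under $f_{\theta^j}$, which is centered and supported on $[-C\gamma,C\gamma]$. Draw the corresponding interval, and follow the next increments of $Y$ until they hit an endpoint. Call the elapsed time $\Delta_i$. Then draw $Z_i$ from $f_{\theta^j}\nu$, conditioned on $\gamma s(Z_i)$ being that endpoint.

With zero drift, denoted by $\mathbb E_0$, this report has law $f_{\theta^j}\nu$. With drift $\xi_j$, Girsanov's theorem gives its density relative to that law:
$$\mathbb E_0\big[e^{\theta_js(z)-\xi_j^2\Delta_i/2}\mid Z_i=z\big]=1+\theta_js(z)+O\big(\gamma^2s(z)^2+\mathbb E_0[\Delta_i\mid Z_i=z]\big).\tag{9}$$
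This density is at least $e^{-C\gamma}$. Indeed, the scale function $\int_0^xe^{-2\xi_ju}du$ shows that the drift multiplies each exit probability from an interval of length $w$ by at least $e^{-2w}$.

Write $\tilde{\mathbb E}$ for expectation in the simulation. The Girsanov factor is at most $e^{C\gamma}$, so
$$\tilde{\mathbb E}[\Delta_i\mid\xi,\text{past}]\le e^{C\gamma}\gamma^2J_{ij},\qquad\tilde{\mathbb E}[\Delta_i^2\mid\xi,\text{past}]\le C\gamma^4J_{ij}.\tag{10}$$

**Step 2: accuracy of the simulation.** Compare (9) with Lemma 1(a), using $\mathbb E_0\Delta_i^2\le C\gamma^4J_{ij}$. The $\chi^2$ divergence of the true report from the simulated one is at most $C\gamma^4\int\beta_{ij}^2d\nu_i$.

Let $\mathbb P$ and $\tilde{\mathbb P}_j$ be the true and simulated laws of $(U,\xi,Z)$, and put $\rho_j^2=\int(\sqrt{d\mathbb P}-\sqrt{d\tilde{\mathbb P}_j})^2$. In the chain rule for $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P}_j)$, every expectation is under the common law $\mathbb P$. Hence (5) gives
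$$\sum_j\rho_j^2\le\sum_j\mathrm{KL}(\mathbb P\|\tilde{\mathbb P}_j)\le Cn\gamma^4\le C.\tag{11}$$
For bounded $F$, the triangle and Cauchy–Schwarz inequalities give
$$\Big|\sqrt{\mathbb EF^2}-\sqrt{\tilde{\mathbb E}F^2}\Big|\le\rho_j\|F\|_\infty,\qquad|\mathbb EF-\tilde{\mathbb E}F|\le\rho_j\Big(\sqrt{\mathbb EF^2}+\sqrt{\tilde{\mathbb E}F^2}\Big).\tag{12}$$

The sum $\tau_j=\sum_i\Delta_i$ is a randomized stopping time of $Y$, and the simulated reports use $Y$ only up to $\tau_j$. Take $F=2\xi_jm_j-m_j^2$, viewing $m_j$ as a fixed function of $(U,Z,\xi_{-j})$. Then $\mathbb EF=g_j$, $|F|\le3|m_j|\le3$, and
$$\tilde{\mathbb E}F=\tilde{\mathbb E}[2M_{\tau_j}m_j-m_j^2]\le\tilde{\mathbb E}M_{\tau_j}^2=:\tilde g_j .$$
By (12), $g_j\le\tilde g_j+6\rho_j\sqrt{g_j}+3\rho_j^2$. Summing and using (11),
$$\sum_jg_j\le\sum_j\tilde g_j+C\Big(\sum_jg_j\Big)^{1/2}+C .$$
It therefore suffices to prove the lemma with $\tilde g_j$ in place of $g_j$.

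**Step 3: the class int.** Let $\tau_j'$ be the sum of those $\Delta_i$ for which $\gamma^2\sum_{k\le i}J_{kj}\le1/\gamma$. This is a stopping time, because $J_{ij}$ is known before step $i$.

Put $a_j=\tilde{\mathbb E}\min(A_j,1/\gamma)$. By (10), $\tilde{\mathbb E}\tau'_j\le e^{C\gamma}a_j$. By Markov's inequality, $\tau_j'\ne\tau_j$ with probability at most $\gamma a_j$. Thus
$$\tilde g_j\le H_{\rm int}(e^{C\gamma}a_j)+\gamma a_j .$$
By (12), $\sqrt{a_j}\le\sqrt{\mathbb EA_j}+\rho_j/\sqrt\gamma$. Minkowski's inequality, (8) and (11) then give $\sum_ja_j\le(b+o(1))/\gamma^2$. By concavity,
$$\gamma^2\sum_j\tilde g_j\le p\gamma^2H_{\rm int}\Big(\frac{b+o(1)}{p\gamma^2}\Big)+O(\gamma)=S_{\rm int}(c)+o(1).$$

**Step 4: the classes non and sym.** Condition on $U$ and $\xi_{-j}$, so that $A=A_j$ is constant. Given also $\xi_j$, the $\Delta_i$ are independent. By (10), $\tau=\tau_j$ then has mean at most $e^{C\gamma}A$ and variance at most $C\gamma^2A$. We claim that
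$$\tilde{\mathbb E}M_\tau^2\le G(A)+C\sqrt\gamma\,A.\tag{13}$$

If $A\ge\gamma$, this follows from (2), since
$$\tilde{\mathbb E}M_\tau^2-G(A)\le\tilde{\mathbb E}(\tau-A)_+\le C\gamma A+C\gamma\sqrt A .$$

If $A<\gamma$, then $\tilde{\mathbb E}\tau^2\le C\gamma A$. All derivatives of $v(t,y)$ are polynomials in posterior moments, and so are bounded. Hence $|v_t^2-\sigma^4|\le C(t+|B_t|)$. By (2), $G(A)\ge\sigma^4A-CA^{3/2}$. By (2) and Doob's inequality,
$$\tilde{\mathbb E}M_\tau^2\le\sigma^4\tilde{\mathbb E}\tau+C\tilde{\mathbb E}\tau^2+C\Big(\tilde{\mathbb E}\tau^2\cdot\tilde{\mathbb E}\sup_{t\le\tau}B_t^2\Big)^{1/2}\le\sigma^4A+C\sqrt\gamma A .$$
This proves (13).

By (8) and (13), $\gamma^2\sum_j\tilde g_j\le\gamma^2\sum_j\mathbb EG(A_j)+o(1)$. For non, bound $G$ by $H_{\rm non}$ and apply concavity and (8). For sym, Lemma 1(c) gives
$$\sum_jG(A_j)\le pG(\kappa n\gamma^2/p)+\gamma^2\sum_{i,j}(J_{ij}-\kappa/p)_+=pG(\kappa n\gamma^2/p)+o(n\gamma^2).$$
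Multiplying by $\gamma^2$ finishes the proof. ∎

### A.4 Proof of Theorem 1: Lower Bound

For estimation, $\mathbb E|\hat\theta-\theta|^2\ge\gamma^2\sum_j(\sigma^2-g_j)$, and Lemma 2 applies.

For classification, let $T_j$ be the total variation distance between $\Pi$ and the law of $\xi_j$ given $(U,Z,\xi_{-j})$. Pinsker's inequality bounds $\mathbb ET_j^2$ by the mutual information $I(\xi_j;Z\mid U,\xi_{-j})$. This is at most the expected divergence of the law of $Z$ under $\theta$ from its law under $\theta^j$. The chain rule, Lemma 1(a) and (5) give
$$\sum_j\mathbb ET_j^2\le Cn\gamma^2\le C/\gamma^2.\tag{14}$$

Given $(U,Z)$, a classifier is correct with probability $u(\theta)=\mathbb E\,r(\theta+W)$, where
$$r(x)=\tfrac12\mathbf 1\{\hat y(x)=1\}+\tfrac12\mathbf 1\{\hat y(-x)=-1\}.$$
We have $u(-\theta)=1-u(\theta)$. By the Neyman–Pearson lemma, $\Phi^{-1}\circ u$ is 1-Lipschitz, a fact familiar from randomized smoothing [20].

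Fix $a\in(0,1)$. Mollifying $\min(s_+,1+1/a)$ gives a smooth 1-Lipschitz function $\omega\ge0$ such that $\omega'$ has compact support, $\omega(0)\le a$, and $\omega(s)\ge\min(s,1/a)$. Put $F=\omega\circ\Phi^{-1}\circ u$. Then
$$|\nabla F|\le1,\qquad u\le\Phi(F)+\Phi(-1/a).\tag{15}$$
Since $\omega\circ\Phi^{-1}$ has bounded derivatives, $F$ also satisfies (6), with a constant $C_a$.

Let $\theta'$ be a copy of $\theta$ independent of everything else. Form $\theta(t)$ by taking each coordinate independently from $\theta$ with probability $t$, and otherwise from $\theta'$. Let $F_j(x)$ be the value of $F$ at $\theta(t)$ with coordinate $j$ replaced by $x$. Then
$$\frac d{dt}\mathbb EF(\theta(t))=\sum_j\mathbb E[F_j(\theta_j)-F_j(\theta_j')].$$
Write $F_j(x)=F_j(0)+xF_j'(0)+R_j(x)$. Applying (5), (6) and (15) at $\theta(t)$ gives
$$\Big(\sum_jF_j'(0)^2\Big)^{1/2}\le1+C_a\gamma,\qquad\sum_j\sup_{|x|\le\gamma}R_j(x)^2\le C_a\gamma^4 .$$
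The function $F_j$ is determined by $(U,Z,\xi_{-j})$ and by variables independent of $(U,Z,\xi,\theta_j')$. Condition on these, then use Cauchy–Schwarz and (14):
$$\frac d{dt}\mathbb EF(\theta(t))\le\gamma\,\mathbb E\sum_jm_jF_j'(0)+2\,\mathbb E\sum_jT_j\sup_{|x|\le\gamma}|R_j(x)|\le(1+C_a\gamma)\Big(\gamma^2\sum_jg_j\Big)^{1/2}+C_a\gamma .$$

Given $(U,Z)$, the variable $u(\theta')$ has mean $1/2$, because $\Pi$ is symmetric. Its variance is at most $C\gamma^2$, by the Efron–Stein inequality with (5) and (6). Hence $\mathbb EF(\theta')\le a+C_a\gamma$.

Integrating over $t\in[0,1]$ and applying Lemma 2 gives $\mathbb EF(\theta)\le a+\sqrt{S_{\mathsf K}(c)}+o(1)$. Since $\Phi$ is concave on $[0,\infty)$, (15) yields
$$\limsup\Pr(\hat y=y_0)\le\Phi\big(a+\sqrt{S_{\mathsf K}(c)}\big)+\Phi(-1/a).$$
Let $a\to0$. ∎

### A.5 Proof of Theorem 1: Upper Bound

**Lemma 3.** *Let $k$ users apply the cap randomizer to the same $d$ coordinates, where $d\to\infty$. Put $\lambda=\kappa k\gamma^2/d$, and restrict all vectors to these coordinates. Conditionally on $\xi$, and uniformly in it, there is a coupling with*
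$$k^{-1/2}\sum_iZ_i=\sqrt\lambda\,\xi+W+R,\qquad\mathbb E|R|^2\le C+o(\lambda d).$$

*Proof.* Put $\mathbf e_i=X_i/|X_i|$. We can write $Z_i=W_i+(\zeta_i-\langle W_i,\mathbf e_i\rangle)\mathbf e_i$, with $W_i,\zeta_i,X_i$ independent and $W_i$ standard Gaussian. Here $\zeta_i$ has the law of the component of the report along $\mathbf e_i$, and (1) gives $\mathbb E\zeta_i=\sqrt\kappa$.

Take $W=k^{-1/2}\sum_iW_i$. The remaining normalized sum has total variance at most $C$ and mean $\sqrt{\kappa k}\,\mathbb E\mathbf e_1$.

By rotation invariance, $\mathbb E\mathbf e_1=\phi(|\theta|)\,\theta/|\theta|$, read as $0$ when $\theta=0$. With $V\sim\chi^2_{d-1}$ independent of $N$,
$$\phi(s)=\mathbb E\frac{s+N}{\sqrt{(s+N)^2+V}},\qquad\phi'(s)=\mathbb E\frac{V}{((s+N)^2+V)^{3/2}} .$$
Uniformly for $0\le s\le\gamma\sqrt d$, we have $\phi'(s)=(1+o(1))/\sqrt d$. The upper bound follows from $\phi'\le\mathbb EV^{-1/2}$, and the lower bound from $V/d\to1$ and $\gamma\to0$. Since $\phi(0)=0$, the mean above is $(1+o(1))\sqrt\lambda\,\xi$. Finally, $|\xi|^2\le d$. ∎

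A linear classifier with weights $\hat\xi$ has conditional error
$$\Phi\big(-\gamma\langle\hat\xi,\xi\rangle/|\hat\xi|\big).\tag{16}$$

**The class sym.** Use all users and all features. Put $\lambda=\kappa n\gamma^2/p$ and $\bar Z=n^{-1/2}\sum_iZ_i$.

If $c<\infty$, take $\hat\xi_j=m(\lambda,\sqrt\lambda\bar Z_j)$. The function $m$ is bounded and Lipschitz. By Lemma 3, the law of large numbers and (2), both $\langle\hat\xi,\xi\rangle/p$ and $|\hat\xi|^2/p$ tend to $G(b/c)$ in probability. Formula (16) and the estimator $\hat\theta=\gamma\hat\xi$ give the two limits.

If $c=\infty$, take $\hat\xi=\bar Z$. Now $\lambda\to0$ and $\lambda p\to\infty$. Lemma 3 gives $|\hat\xi|^2=(1+o_P(1))p$ and $\langle\hat\xi,\xi\rangle=(\sigma^2+o_P(1))\sqrt\lambda\,p$. So (16) tends to $\Phi(-\sigma^2\sqrt b)$.

**The classes non and int.** By definition, $S_{\mathsf K}(c)$ is the supremum of $c'\,\mathbb EM_\tau^2$ over $0<c'<c$ and admissible $\tau$ with $0<c'\,\mathbb E\tau<b$. Fix such a pair.

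Round $\tau$ up to a multiple of a small $h$, and truncate it at a large $Lh$. By (2), this changes $\mathbb E\tau$ and $\mathbb EM_\tau^2$ arbitrarily little. The bridges of $Y$ between grid points are independent of $\xi$ and of the grid values, so they count as external randomness. The rule is therefore described by continuation probabilities $w_l(Y_h,\dots,Y_{lh})$.

Approximate these in $L^1$ by Lipschitz functions bounded away from zero. Again the two expectations change arbitrarily little, so we may assume that $\tau$ has this form. For non, the $w_l$ are constants.

Run Algorithm 1 with $d=\lfloor c'/\gamma^2\rfloor$, at first with unlimited users. Couple it with an ideal run, which applies the same rule to independent processes $\xi_jt+B_j(t)$. Use the same uniform variables for the decisions in both runs. In each round, take the vector $W$ of Lemma 3 to be the normalized Brownian increments of the active features.

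We claim that after each round, all but $o_P(d)$ features have the same decisions in both runs, with statistics that differ by $o(1)$. Suppose this holds before a round. Lipschitz continuity shows that only $o_P(d)$ new decisions differ. With probability tending to one, a fixed positive fraction of the features stays active. Lemma 3 then applies with $\lambda=h+o(1)$ and gives $|R|^2=o_P(d)$. This proves the claim by induction.

By the law of large numbers for the ideal run, the algorithm uses $(c'\,\mathbb E\tau/b+o_P(1))n$ users. This is less than $n$ with probability tending to one. Likewise, $\langle\hat\xi,\xi\rangle/d$ and $|\hat\xi|^2/d$ both tend to $\mathbb EM_\tau^2$.

By (16), the error tends to $\Phi(-\sqrt{c'\,\mathbb EM_\tau^2})$. If $c<\infty$, the risk of $\gamma\hat\xi$ tends to $\sigma^2c-c'\,\mathbb EM_\tau^2$. Optimizing over $c'$ and $\tau$, along a diagonal sequence, completes the proof. All these protocols use only $y_ix_i$, so they protect the labels too. ∎

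### A.6 Proof of Theorem 2

Let $k_4=\mathbb E\xi^4-3\sigma^4$. The function $v(t,y)$ is even in $y$ and has bounded derivatives. At the origin, $\partial_y^2v=k_4$ and $\partial_tv=-(k_4+2\sigma^4)/2$. Therefore
$$v(t,y)^2=\sigma^4+\sigma^2\big(k_4y^2-(k_4+2\sigma^4)t\big)+O(t^2+y^4).\tag{17}$$

**Part 1.** By (2) and (17), $G'(\lambda)=\sigma^4-2\sigma^6\lambda+O(\lambda^2)$. Hence $\lambda G'-G=-\sigma^6\lambda^2+O(\lambda^3)$, so $G(\lambda)/\lambda$ is strictly decreasing near $0$. Since $S_{\rm sym}(c)=bG(\lambda)/\lambda$ at $\lambda=b/c$, the claim for large $c$ follows. For small $c$, use $S_{\rm sym}(c)\le c\sigma^2$.

**Part 2.** The continuous function $G(\lambda)/\lambda$ tends to $\sigma^4$ at $0$ and to $0$ at infinity. It thus attains its supremum when that exceeds $\sigma^4$. Together with Part 1, this gives the stated shape.

For $\Pi_\eta$, put $f=\operatorname{sign}(Y_9)\mathbf 1\{|Y_9|>7.8\}$. Then
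$$\mathbb E\,\xi f=\eta\big(\Phi(0.4)-\Phi(-5.6)\big)\ge0.655\,\eta .$$
For $\eta\le1/20$ we also have $\mathbb Ef^2\le0.656\,\eta+2\Phi(-2.6)\le0.0422$. By Cauchy–Schwarz,
$$G(9)/9\ge(\mathbb E\,\xi f)^2/(9\,\mathbb Ef^2)>1.1\,\eta^2=1.1\,\sigma^4 .$$

**Part 3.** The Donsker–Varadhan inequality gives $M_\lambda^2\le2\sigma^2\,\mathrm{KL}(\text{posterior}\,\|\,\Pi)$. Hence $G(\lambda)\le2\sigma^2I(\xi;Y_\lambda)\le\sigma^4\lambda$.

For $\Pi_\eta$, comparing Taylor coefficients reduces the hypothesis to $\eta^{k-1}(2k-1)!!\ge1$ for all $k\ge1$. This holds when $\eta\ge1/3$. ∎

### A.7 Proof of Theorem 3

**Part 1.** Davis [21] proved that the best constant in $\mathbb EB_\tau^4\le C\,\mathbb E\tau^2$ is the fourth power of the largest zero of $x^4-6x^2+3$. This constant is $(3+\sqrt6)^2$. By truncation, bounded stopping times come arbitrarily close to it.

Apply such a rule $\tau$ to the path $(Y_{at}/\sqrt a)_{t\ge0}$, and multiply the result by $a$. This gives a stopping time $\tau_a$ of $Y$. The rescaled path has drift $\sqrt a\,\xi$, so on bounded intervals it converges in total variation to Brownian motion as $a\to0$, with uniformly bounded moments.

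By (2), (17) and the identity $\mathbb E\int_0^\tau B_t^2dt=\mathbb EB_\tau^4/6$,
$$\mathbb EM_{\tau_a}^2-\sigma^4\mathbb E\tau_a=a^2\sigma^2\Big(\frac{k_4}6\mathbb EB_\tau^4-\frac{k_4+2\sigma^4}2\mathbb E\tau^2\Big)+o(a^2).$$
The bracket can be made positive if $(2+\sqrt6)k_4>\sigma^4$, which is the stated condition.

**Part 2.** Assume $\eta\le1/2$, put $\ell=\log(1/\eta)$, and write $\mathbb E_0$ for expectation given $\xi=0$. Let
$$\mathcal L_t=e^{-t/2}\cosh Y_t,\qquad\mathcal D_t=e^{-t/2}\sinh Y_t .$$
Then $M_t=\eta\mathcal D_t/(1-\eta+\eta\mathcal L_t)$ and $|\mathcal D_t|\le\mathcal L_t$. If $\mathbb E\tau<\infty$, a change of measure gives
$$\mathbb EM_\tau^2=\mathbb E_0\frac{\eta^2\mathcal D_\tau^2}{1-\eta+\eta\mathcal L_\tau}\le\eta\,\mathbb E_0\min\big(|\mathcal D_\tau|,\,2\eta\mathcal D_\tau^2\big).\tag{18}$$
Fix $a\in(0,1)$. Given $\xi=1$, we have $\log\mathcal L_t=t/2+O_P(\sqrt t)$ as $t\to\infty$. Therefore
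$$M_t\to1\text{ in probability given }\xi=1,\qquad\text{for deterministic }t\ge2(1+a)\ell.\tag{19}$$

*The non-interactive constant.* For $\lambda\le1$, (18) gives $G(\lambda)\le2\eta^2\sinh\lambda\le3\eta^2\lambda$. For $1\le\lambda\le2(1-a)\ell$, it gives
$$G(\lambda)\le2\eta^{1+a}\,\mathbb E_0\mathcal L_\lambda^{1+a}\le2\eta^{1+a}e^{a(1+a)\lambda/2}\le2\eta^{1+a^3}.$$
Thus $G(\lambda)/\lambda=o(\eta/\ell)$ uniformly for $\lambda\le2(1-a)\ell$. Moreover, $G\le\eta$ everywhere, and $G(2(1+a)\ell)\sim\eta$ by (19). Letting $a\to0$ gives $\Lambda_{\rm non}\sim\eta/(2\ell)$ and $\lambda^*\sim2\ell$.

*The interactive upper bound.* Put $\Psi(u)=\frac12(e^u-1-u)\mathbf 1\{u>0\}$ and
$$V_t=\Psi(Y_t-t/2)+\Psi(-Y_t-t/2).$$
The function $\Psi$ is $C^1$ with locally Lipschitz derivative, and $(\Psi''-\Psi')/2=\frac14\mathbf 1\{u>0\}$ almost everywhere. At most one of the two arguments is positive. Itô's formula and Fatou's lemma therefore give $\mathbb E_0V_\tau\le\mathbb E_0\tau/4$.

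Since $|\mathcal D_t|\le\frac12e^{|Y_t|-t/2}$, there is $K=K(a)$ such that $|\mathcal D_t|\ge K$ implies $|\mathcal D_t|\le(1+a)V_t$. Also, $d\mathcal D_t=\mathcal L_t\,dY_t$ and $\mathcal L_t^2\le\mathcal D_t^2+1$. Stopping when $|\mathcal D|$ reaches $K$ shows that
$$\mathbb E_0\min(\mathcal D_\tau^2,K^2)\le(K^2+1)\,\mathbb E_0\tau .$$
Split (18) according to whether $|\mathcal D_\tau|\ge K$, and use $\mathbb E_0\tau\le\mathbb E\tau/(1-\eta)$. This gives
$$\Lambda_{\rm int}\le\frac{\eta}{1-\eta}\Big(\frac{1+a}4+2\eta(K^2+1)\Big).$$
Hence $\limsup\Lambda_{\rm int}/\eta\le1/4$.

*The interactive lower bound.* Take the rule (3). A Brownian motion with drift $-1/2$, started at $x>0$, reaches $0$ in mean time $2x$. So
$$\mathbb E\tau\le t_0+2\,\mathbb E|B_{t_0}|+\eta\ell^2 .$$
With drift $+1/2$, it never reaches $0$ with probability $1-e^{-x}$. Given $\xi=1$, the rule therefore runs until time $\ell^2$ with probability at least
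$$P(t_0)=\mathbb E\big[1-e^{-(B_{t_0}+t_0/2)_+}\big].$$
By (19) and symmetry, $\mathbb EM_\tau^2\ge\eta(P(t_0)-o(1))$. Consequently,
$$\liminf_{\eta\to0}\frac{\Lambda_{\rm int}}\eta\ge\frac{P(t_0)}{t_0+2\,\mathbb E|B_{t_0}|}.$$
As $t_0\to0$, we have $P(t_0)\sim\mathbb E|B_{t_0}|/2$, so the right side tends to $1/4$. ∎
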